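# Data-driven Explainable Optimization Is Dominated When It Cites Its Own Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-driven explainable optimization, a solution is justified by its resemblance to the solutions implemented for the $k$ most similar earlier instances. In a single decision, this trades objective value for explainability. We ask what happens when the method stays in use, so that its solutions become the historic data. For random instances with at least two features and every $k\ge2$, we prove that the trade-off disappears. Almost surely, the method either collapses to a single solution, or it becomes both more expensive and less explainable than optimization that ignores explainability. The loss in explainability is polynomial in the number of decisions, however small the positive weight on explainability is. Collapse is impossible for small weights and unlikely after a long optimal history. The effect vanishes if nominal optima are stored instead, or if only one precedent is used.

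## 1 Introduction

### 1.1 Motivation

Aigner, Goerigk, Hartisch, Liers and Miehlich (2023) call a solution explainable if it is close to those used in similar past situations. They measure this by an *explainability value*, for which smaller is better, and add it to the objective. In their experiments, each new route is compared with the shortest paths of five similar historic instances. On a Chicago road network, the best explainability value costs less than 3% in objective value.

This describes the first day on which the method is used. On the second day, the first explainable solution is itself a precedent, and eventually almost all precedents have been produced by the method. One would expect costs to rise, since compromises are copied. One would also expect to be compensated by a more consistent body of decisions. We show that the second expectation is false.

The reason is geometric. Nominal optimization divides the instance space into polyhedra, and it disagrees with precedents only near their flat boundaries. Following precedents makes accidental excursions across a boundary permanent. This happens on every scale, so the boundaries become rough, and many more instances lie close to them.

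### 1.2 Our Contributions

After discussing earlier work in Section 2, we model repeated use in Section 3. Section 4 shows that nominal optimization has an expected total explainability value of order $T^{1-1/p}$ after $T$ decisions, where $p$ is the number of instance features.

Section 5 contains the main result, Theorem 10. For $k,p\ge2$, explainable optimization almost surely has linear regret. Unless it collapses to one solution, its total explainability value is

$$\Omega\big(T^{1-1/p+\eta}\big),$$

where $\eta>0$ does not depend on how the two criteria are weighted. Corollary 11 identifies the threshold weight below which no initial data lead to collapse. It also shows that, for every weight, collapse is unlikely after a long optimal history. Theorem 12 shows that the comparison of explainability values is reversed for $k=1$. Section 6 discusses limitations and open questions.

## 2 Related Literature

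**Explainability in Optimization.** Besides the framework studied here, data-driven approaches include counterfactual explanations (Forel et al., 2023) and interpretable decision rules (Goerigk and Hartisch, 2023). Aigner et al. (2025) study which features should define the $k$ most similar instances. These works treat the historic data as fixed. We know of no analysis in which the framework generates its own data.

**Feedback in Decision Making.** Retraining on data affected by earlier decisions can lead to inefficient outcomes (Cooper et al., 2006; Perdomo et al., 2020; Catalán, 2026). Baker and Mezzetti (2012) find inefficiency and inconsistency in a model of courts that follow precedent. In our setting the instance distribution is fixed and all costs are known. The feedback acts only through the explainability term, and it damages the criterion that this term is meant to improve.

**Nearest-Neighbor Coloring.** The closest mathematical work concerns random points that copy the color of their nearest predecessor (Preater, 2009; Aldous, 2018). Basdevant, Blanc, Curien and Singh (2023) prove that the resulting frontier has Hausdorff dimension strictly between $p-1$ and $p$. Their theorem suggested the mechanism described above. Their model has $k=1$ and no costs, so its explainability value is identically zero.

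We need to handle weighted votes, costs that can overrule a unanimous vote, and the number of disagreements at finite times. Our Lemma 4 adapts their Lemma 2.1, and we share their device of prescribing finitely many arrivals. In place of their argument on oscillating curves, we construct a branching process along lines. Its survival follows from a recursion familiar from fractal percolation (Chayes et al., 1988).

## 3 A Model for Repeated Explainable Optimization

### 3.1 Repeated Use: Motivation and Discussion

We keep the main choices made in the experiments of Aigner et al. (2023): a fixed feasible set, Euclidean distance between instances, a fixed number of precedents, and confidence scores equal to one. As in their road network study, the features determine the costs. Since an explanation refers to what was actually done, each implemented solution is added to the data.

### 3.2 The Framework

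An instance is a feature vector $z\in Q=[0,1]^p$ with $p\ge2$. The feasible solutions form a finite set $\mathcal X$ with a metric $d$, and $f(z,x)$ is the cost of $x$ in instance $z$. We assume the following throughout.

- Each $f(\cdot,x)$ is affine, and $f(\cdot,x)-f(\cdot,y)$ is nonconstant for $x\ne y$. No solution is optimal on all of $Q$.
- The instances $z_1,z_2,\dots$ are independent, with a common density between $\rho_->0$ and $\rho_+<\infty$.

A *record* is an instance together with a solution, which it is said to *carry*. The initial database consists of $N\ge k$ records at distinct points, carrying arbitrary solutions. The *precedents* of $z$ are its $k$ nearest records $(z^1,x^1),\dots,(z^k,x^k)$, where older records win ties. We say that $z$ *cites* them. For $\beta\ge0$, the explainability value of $x$ is

$$e(z,x)=\sum_{i=1}^k\frac{d(x,x^i)}{1+\beta\|z-z^i\|}.$$

For $\alpha\in(0,1)$, the *decision at $z$* is the first minimizer, in a fixed order of $\mathcal X$, of

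$$\min_{x\in\mathcal X}\ \alpha f(z,x)+(1-\alpha)\,e(z,x).\tag{WS-Exp}$$

Equivalently, it minimizes $f+\gamma e$ with $\gamma=(1-\alpha)/\alpha$. In step $t$, the decision $x_t$ at $z_t$ is implemented and $(z_t,x_t)$ becomes a record. The two criteria are

$$\mathrm{Reg}_T=\sum_{t\le T}\Big(f(z_t,x_t)-\min_x f(z_t,x)\Big),\qquad \mathrm{Exp}_T=\sum_{t\le T}e(z_t,x_t),$$

where $e$ is evaluated on the database available in step $t$.

A new record is a *conflict* if it cites a record carrying a different solution. Up to constant factors, $\mathrm{Exp}_T$ is the number of conflicts. The process *collapses* if one solution is used with asymptotic frequency one.

**Example 1.** Two parallel roads at distance $d=1$ have travel times $u,v\in[0,1]$, and $z=(u,v)$. Let $k=5$ and $\beta=0$. If $n_i$ precedents use road $i$, then road 1 is preferred when $u-v<\gamma(n_1-n_2)$. Corollary 11 will show that for every $\alpha\in(5/6,1)$, always taking the faster road is almost surely better in both criteria in the long run.

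## 4 Model Discussion

We write $B(z,r)$ for the closed Euclidean ball and $|A|$ for volume. Our benchmark is *nominal optimization*, which implements and stores a minimizer of $f(z_t,\cdot)$ in each step.

**Theorem 2.** *For every $k\ge1$, nominal optimization has $\mathrm{Reg}_T=0$ and $\mathbb E\,\mathrm{Exp}_T=\Theta(T^{1-1/p})$. Almost surely, $\mathrm{Exp}_T=O(T^{1-1/p}\log^2T)$. If the decisions of (WS-Exp) are implemented but nominal optima are stored, both criteria have expectation $O(T^{1-1/p})$.*

*Proof.* Let $s_t(z)$ be the distance from $z\in Q$ to its farthest precedent in step $t$. A binomial tail bound gives constants $c,C>0$ with

$$\mathbb P(s_t(z)\ge u)\le C\exp(-ctu^p).\tag{1}$$

Take the hyperplanes $f(\cdot,x)=f(\cdot,y)$ and one hyperplane through each initial record. A conflict at $z$ requires $B(z,s_t(z))$ to meet one of them. Integrating (1) over $z$ bounds the probability of a conflict in step $t$ by $O(t^{-1/p})$. Summation gives the upper bound in expectation. Markov's inequality and the Borel–Cantelli lemma along $T=2^j$ give the almost sure bound.

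For the lower bound, choose a ball in $Q$ without initial records that a hyperplane cuts into two open halves with different unique optima. With probability $\Omega(t^{-1/p})$, the point $z_t$ lies in the concentric ball of half the radius and within $t^{-1/p}$ of the hyperplane. Given this, with probability bounded below for large $t$, the ball $B(z_t,3t^{-1/p})$ contains exactly one record, which lies on the other side. This is a conflict.

In the last statement, the database is that of nominal optimization. Comparing each decision with the nominal optimum shows that $\mathrm{Reg}_T/\gamma+\mathrm{Exp}_T$ is at most the total explainability value of nominal optimization. ∎

From now on, implemented solutions are stored. For $x\ne y$, let

$$h_{xy}(z)=\gamma k\,d(x,y)-f(z,x)+f(z,y),$$

and let $\mathcal H$ be the union of the at most $|\mathcal X|^2$ hyperplanes $h_{xy}=0$. We use three notions.

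- A solution $x$ is *admissible* at $z$ if $h_{xy}(z)\ge0$ for all $y\neq x$.
- It is *copied* in a set $V$ if, for any database, the decision at $z\in V$ is $x$ whenever all precedents of $z$ lie in $V$ and carry $x$.
- The set $V$ is *calm* if every solution that is admissible somewhere in $V$ is copied in $V$. Subsets of calm sets are calm.

**Lemma 3.** *There are $r^*>0$ and $\Lambda\ge1$, independent of the database, such that:*

*(a) If the decision at $z$ is $x$, it remains $x$ after a record carrying $x$ is added.*

*(b) If all precedents of $z$ carry $x$ and the decision is $y\ne x$, then $f(w,y)<f(w,x)$ for all $w\in B(z,r^*)$.*

*(c) The decision at $z$ is admissible at $z$.*

*(d) The ball $B(z,r)$ is calm if $\operatorname{dist}(z,\mathcal H)\ge\Lambda r$.*

*Proof.* (a) Suppose that the new record, with weight $\lambda'$ in $e$, replaces a precedent carrying $x^i$, with weight $\lambda\le\lambda'$. Then $e(z,y)-e(z,x)$ changes by

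$$\lambda' d(y,x)-\lambda\big(d(y,x^i)-d(x,x^i)\big)\ge0.$$

So $x$ remains a minimizer, and no new minimizer appears.

(b) We have $f(z,x)-f(z,y)\ge\gamma d(x,y)/(1+\beta\sqrt p)$, and $f$ is Lipschitz in $z$.

(c) The triangle inequality gives $e(z,y)-e(z,x)\le k\,d(x,y)$.

(d) If all precedents of a point $u$ carry $x$ and lie within distance $s$, the value of $f+\gamma e$ at $y$ exceeds that at $x$ by at least

$$h_{xy}(u)-\beta s\gamma k\,d(x,y).\tag{2}$$

If $x$ is admissible somewhere in $B(z,r)$ and $\Lambda>1$, then $h_{xy}\ge(\Lambda-1)r\|\nabla h_{xy}\|$ on this ball. With $s=2r$, expression (2) is positive for large $\Lambda$. ∎

It is convenient to let the instances arrive at the jumps of an independent Poisson clock of rate one. Future arrivals in disjoint regions are then independent. Multiplying lengths by $1/r$ and times by $r^p$ preserves the bounds $\rho_\pm$ on the arrival intensity. Probabilities in the lemmas below are conditional on the present database.

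A ball $B=B(c,r)\subseteq Q$ is *$\epsilon$-dense* if each of its points has $k$ records of $B$ within distance $\epsilon r$. Its *local process* starts from the present records in $B$ and ignores all records and arrivals outside $B$. A *chain* is a sequence of records, each citing the next, all of which except possibly the last arrive in the future. We call $B$ *tame* if every chain of its local process has Euclidean length at most $4\sqrt\epsilon\,r$. The *core* of $B$ is $B(c,(1-6\sqrt\epsilon)r)$, where $\epsilon<1/36$.

**Lemma 4.** *The probability that an $\epsilon$-dense ball is tame tends to one as $\epsilon\to0$, at a rate depending only on $p,k,\rho_\pm$. If it is tame, the following hold at all future times for all $z$ in its core.*

*(a) The local and the true process have the same precedents and the same decision at $z$.*

*(b) If all present records in $B(z,5\sqrt\epsilon\,r)$ carry a solution $x$ that is copied in this ball, then all precedents of $z$ carry $x$ and the decision at $z$ is $x$.*

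*Proof.* Scale to $r=1$ and let the present time be $t_0=0$. Put $\ell_j=2^{-j}\epsilon$ and $n_j=\lceil\ell_j^{-1/2}\rceil$ for $j\ge0$, and $t_j=\ell_j^{-p-1/4}$ for $j\ge1$.

Cover $B$ by $O(\ell_j^{-p})$ subsets of diameter at most $\ell_j$ and volume $\Omega(\ell_j^p)$. This shows that $B$ is $\ell_j$-dense at time $t_j$, except with probability $C\ell_j^{-p}\exp(-c\ell_j^{-1/4})$.

Next, consider time-ordered sequences of $n_j$ arrivals in $B$ up to time $t_{j+1}$ whose consecutive distances are at most $\ell_j$. Their expected number is at most

$$\ell_j^{-p}\,\frac{(C\ell_j^{-1/4})^{n_j}}{n_j!}\le\ell_j^{-p}\big(3C\ell_j^{1/4}\big)^{n_j}.$$

The sums of both bounds over $j$ tend to zero with $\epsilon$. Outside these exceptional events, a chain has fewer than $n_j$ members arriving in $(t_j,t_{j+1}]$, and each of them cites within distance $\ell_j$. Its length is therefore at most $\sum_j\ell_j^{1/2}\le4\sqrt\epsilon$.

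On a tame ball, the local decision at $z$ is determined by its precedents and the chains starting there. All these records lie within $5\sqrt\epsilon$ of $z$. If $z$ is in the core, their $\epsilon$-neighborhoods lie in $B$, so the new ones have the same precedents in both processes. Both claims follow by induction on arrival times. ∎

## 5 Long-Run Behavior

In Sections 5.1 and 5.2 we assume $k\ge2$. Unless stated otherwise, constants depend only on $p,k,|\mathcal X|,\rho_\pm$ and on parameters named in the statement. Records present at the start of a construction are called *old*.

### 5.1 Steering the Process

Let $m\ge k$, and suppose that there are at least $m$ records. For $w\in Q$, let $R$ be minimal such that $w+[-R,R]^p$ contains at least $m$ records. The *$m$-window* with center $w$ and size $R$ is

$$K=Q\cap\big(w+[-R,R]^p\big).$$

Its side lengths lie in $[R,2R]$, and its interior contains fewer than $m$ records.

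The *share* of a solution is the fraction of $K$ on which it is the decision. For $0<\theta\le1/2$, the window is *$\theta$-mixed* if no share exceeds $1-\theta$. The size $R$ is positive and continuous in $w$, so the shares are continuous in $w$. The intermediate value theorem gives:

> (∗) If different solutions have shares above $1/2$ in the windows at the two ends of a segment, then some window centered on the segment is $\frac12$-mixed.

In a *move*, we name a measurable subset of $K$, and an adversary picks the next instance from it. A goal concerning the records and decisions in $K$ can be *forced* if some strategy reaches it within $n$ moves, naming only sets of volume at least $\nu R^p$. Here $n$ and $\nu>0$ are constants.

**Lemma 5.** *If a goal can be forced, there are constants $q,\zeta>0$ with the following property. With probability at least $q$, the goal is reached within time $R^{-p}$, with the new records in $K$ at mutual distance at least $\zeta R$. Only arrivals in $K^+=Q\cap B(w,3\sqrt pR)$ are involved.*

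*Proof.* Each point of $K$ has $k$ records within distance $2\sqrt pR$, so it never cites a record outside $K^+$. Remove from each named set the balls of radius $\zeta R$ around the earlier new records. For small $\zeta$, half of its volume remains. Each arrival in $K^+$ then hits the currently named set with conditional probability bounded below. Independently of their positions, $n$ arrivals in $K^+$ occur within time $R^{-p}$ with probability bounded below. ∎

**Lemma 6.** *For every $\theta$ there are constants $m=m(\theta)$ and $\delta>0$ such that the following holds for every $g>0$. Each $\theta$-mixed $m$-window, scaled to size one, contains points $a,b$ at distance at least $\delta$ from each other, from $\partial K$, from $\mathcal H$ and from all old records. For some $x\ne y$, we can force in $2k$ moves that $k$ records in $B(a,g)$ carry $x$ and $k$ records in $B(b,g)$ carry $y$.*

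*Proof.* Choose an integer $J$ so large that, with $\Delta=2\sqrt p/J$, a ball of radius $3\Delta$ has volume at most $\theta/4$. Put $m=kJ^p$ and cut $K$ into $J^p$ congruent closed boxes. One of them, $U$, contains $k$ records. It has diameter at most $\Delta$ and volume at least $J^{-p}$.

Let $Z$ be the set of points of $K$ within $\delta$ of $\partial K$, of $\mathcal H$ or of an old record. For a small constant $\delta\le\Delta$, we have $|Z|\le\min\{\theta/4,J^{-p}/2\}$. Hence some $y$ is the decision on a set $Y\subseteq U\setminus Z$ of volume at least $J^{-p}/(2|\mathcal X|)$.

The other solutions occupy volume at least $\theta$. After removing $Z$ and the $2\Delta$-neighborhood of $U$, some $x\ne y$ is still the decision on a set $X$ of volume at least $\theta/(2|\mathcal X|)$. Shrink $X$ and $Y$ to subsets of diameter at most $g$, losing only a constant factor in volume. Pick $a\in X$ and $b\in Y$.

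Name $X$ in the first $k$ moves and $Y$ in the next $k$. By Lemma 3(a), the first $k$ records carry $x$. No point of $U$ cites them, as it has $k$ records within distance $\Delta$. By Lemma 3(a) again, the next $k$ records carry $y$. ∎

We now define the configurations that will reproduce themselves. Let $m_0=m(1/2)$. A *germ* with parameters $\sigma,\epsilon,\zeta$ is a calm ball $B(c,r)\subseteq Q$ with two *poles* $c\pm\frac r2v$, where $\|v\|=1$, such that:

- (G1) The records in the ball are at mutual distance at least $\zeta r$.
- (G2) Each point of the ball has $m_0$ of these records within distance $\epsilon r$.
- (G3) All records within $\sigma r$ of one pole carry a solution $x$, and all records within $\sigma r$ of the other carry a solution $y\neq x$. Both are copied in the ball.

The line through the poles is the *axis*.

**Lemma 7.** *There is a constant $\sigma\in(0,1/10]$ such that for every $\epsilon>0$ there are constants $\zeta,q>0$ with the following property. Let $K=w+[-R,R]^p\subseteq Q$ be a calm $\frac12$-mixed $m_0$-window, and let $\ell$ be a line through $w$. With probability at least $q$, within time $R^{-p}$, the window contains a new conflict and three disjoint germs with axis $\ell$ and radius $R/(2m_0+12)$. The solutions at their six poles alternate between two values along $\ell$.*

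*Proof.* Scale to $R=1$, put $r=1/(2m_0+12)$, and apply Lemma 6 with a constant $g$ specified below. The segment $\ell\cap B(w,1)$ consists of the diameters of $m_0+6$ disjoint open balls of radius $2r$. Four of them, with centers $c_1,\dots,c_4$, contain neither $a$, nor $b$, nor an old record. Let $v$ be a unit vector along $\ell$, and put $a_i=c_i-\frac r2v$ and $b_i=c_i+\frac r2v$. The ten points $a,b,a_i,b_i$ are at distance at least $\min\{\delta,r\}$ from each other, from $\partial K$ and from the old records.

*Routing.* We claim that there is a constant $g\le\min\{\delta,r\}/10$ such that every configuration with these separations admits connected polygonal sets

$$\Gamma_x\supseteq\{a,a_1,\dots,a_4\},\qquad\Gamma_y\supseteq\{b,b_1,\dots,b_4\}$$

of length at most $1/g$, at distance at least $10g$ from each other, from $\partial K$ and from the old records.

For a single configuration some $g>0$ works, because an open cube of dimension $p\ge2$ stays connected when finitely many points and a polygonal tree are removed. After adding short segments, the same sets work for all nearby configurations with $g/2$. The configurations of ten separated points and at most $m_0$ obstacles, which may coincide, form a compact set. This proves the claim. In particular, $g$ can be fixed before $a$ and $b$ are chosen.

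*Transport.* Traverse $\Gamma_x$ from $a$ in a bounded number of steps of length at most $g$, stopping also at each $a_i$. At every stop, name the ball of radius $g$ around it $k$ times. Each point of this ball has $k$ records within $3g$, and all records within $4g$ of $\Gamma_x$ carry $x$. Since $K$ is calm, Lemma 3(c) shows that $x$ is copied in $K$. Hence the new records carry $x$. Do the same for $\Gamma_y$ and $y$. The decision is now $x$ on each $B(a_i,g)$ and $y$ on each $B(b_i,g)$.

*Germs.* Put $\sigma=g/r$. For $i\le3$, partition $B(c_i,r)$ in a fixed way into finitely many pieces of positive volume and diameter at most $\epsilon r$, such that $B(a_i,g)$ and $B(b_i,g)$ are unions of pieces. Name every piece $m_0$ times, beginning with those inside the balls $B(a_i,g)$ and $B(b_i,g)$. This gives (G2) and (G3).

*Conflict.* Let $n$ be a constant bound on the number of moves so far, and let $u\perp v$ be a unit vector. Among the translates of $[a_4,b_4]$ by $\frac{jg}{2n}u$, $j=0,\dots,n$, one is at distance at least $g/(4n)$ from all records. Divide it into $M=\lceil20nr/g\rceil$ steps of length $s=r/M$, with division points $u_0,\dots,u_M$. Name the balls $B(u_j,s/10)$ once each, in the order $0,M,1,2,\dots,M-1$.

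Records $0$ and $M$ carry $x$ and $y$. Records with adjacent indices are within $1.2s$ of each other, and every other record is at least $1.8s$ away from them. Thus record $j$ cites record $j-1$ for $1\le j<M$. Because $k\ge2$, record $M-1$ also cites record $M$. One of these records is therefore a conflict.

Lemma 5 now gives the probability bound. It also gives (G1), since the three balls contain only new records. ∎

We fix $\epsilon$ so small that

$$3\sqrt p\,\epsilon+6\sqrt\epsilon\le\sigma/2\tag{3}$$

and that an $\epsilon$-dense ball is tame with probability at least $35/36$. All germs below have this $\epsilon$ and the parameters $\sigma,\zeta$ of Lemma 7.

A boundary between two solutions might run along $\mathcal H$, where windows need not be calm. The next lemma handles this case by moving the cheaper solution towards the other one.

**Lemma 8.** *Suppose that there is a $\theta$-mixed $m(\theta)$-window of size at most $r^*/\sqrt p$. Then a germ arises with probability at least $q_\theta>0$. This constant may also depend on $\Lambda$.*

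*Proof.* Scale the window to size one, let $w$ be its center, and apply Lemma 6 with $g$ specified below. By symmetry, assume $f(w,x)\le f(w,y)$. With $\delta'=\delta/(3\sqrt p\,\Lambda)$, the ball $V=B(b,3\sqrt p\,\delta')$ is calm and lies in $K$.

Take $m+1$ equally spaced points on a segment of length $\delta'$ that starts at $b$ and is perpendicular to $b-a$. The segments joining $a$ to these points form angles bounded below. The point $b$ and the old records in the interior of $K$ are at most $m$ obstacles, all at distance at least $\delta$ from $a$. So, for a small constant $\delta''\le\delta'$, each obstacle is within $\delta''$ of at most one segment. Some segment $[a,a']$ therefore has distance at least $\delta''$ from all obstacles and, by convexity, from $\partial K$. Put $g=\delta''/100$.

Divide $[a,a']$ into equal steps of length between $10g$ and $20g$, and treat the division points after $a$ in order. In the ball of radius $g$ around the current point, choose a solution that is the decision on at least a $1/|\mathcal X|$ fraction, and name that part $k$ times. By Lemma 3(a), all $k$ records carry the chosen solution.

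Before these moves, each point of the current ball cites exactly the $k$ records in the preceding ball. By Lemma 3(b), the chosen solution either equals its predecessor or has strictly smaller cost $f(w,\cdot)$. The last one, $x'$, is thus different from $y$.

The decision is now $x'$ on $B(a',g)$ and $y$ on $B(b,g)$. This remains true after adding $m_0$ records to each of $B(a',g/\sqrt p)$ and $B(b,g/\sqrt p)$. The $m_0$-windows at $a'$ and $b$ then lie in $B(a',g)$ and $B(b,g)$. By (∗), some $m_0$-window centered on $[a',b]$ is $\frac12$-mixed. Its size is at most $2\delta'$, so its whole cube lies in $V$. Apply Lemma 5 and then Lemma 7. ∎

### 5.2 Explanations by Several Precedents

**Lemma 9.** *There is a constant $\eta>0$ such that, if the database contains a germ, the event*

$$G=\Big\{\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{T}>0\ \text{ and }\ \liminf_{T\to\infty}\frac{\mathrm{Exp}_T}{T^{1-1/p+\eta}}>0\Big\}$$

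*has probability at least $5/6$.*

*Proof.* Call a line *close* to a germ of radius $r$ if it is parallel to the axis and at distance at most $\sigma r/2$ from it.

*Step 1: one generation.* Fix a germ and a close line $\ell$. Scale to $r=1$ and start the clock at zero. Let $I\subset\ell$ be the segment between the projections of the poles. We work in the local process of the germ.

By (G2) and (3), every $m_0$-window $K$ centered on $I$ has size at most $\epsilon$, and $K^+$ lies in the core. If the germ is tame, Lemma 4(b) shows that the decisions in the two end windows are always the two solutions of (G3). By (∗), there is then a $\frac12$-mixed window centered on $I$ at all times.

Choose $L$ with $(1-q)^L\le1/36$, where $q$ comes from Lemma 7. We define constant times $0=s_0<\dots<s_L$ recursively. Given $s_j$, choose $\zeta_j\in(0,1)$ such that, except with probability $1/(36L)$, all records in the germ at time $s_j$ are at mutual distance at least $\zeta_j$. This is possible uniformly over germs: (G1) separates the old records and bounds their number, so the expected number of close pairs tends to zero with $\zeta_j$. Put

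$$R_j=\zeta_j/(2\sqrt p),\qquad s_{j+1}=s_j+R_j^{-p}.$$

Under this separation, every window centered on $I$ at time $s_j$ has size at least $R_j$.

At each time $s_j$ with $j<L$, until the first success, attempt the construction of Lemma 7. Use the first $\frac12$-mixed window along $I$ of size at least $R_j$, if there is one. Each attempt ends by time $s_{j+1}$ and succeeds with conditional probability at least $q$. Since $q$ does not depend on the window size, the choice of $L$ is not circular.

Call the germ *fertile* if it is tame and some attempt succeeds. This fails with probability at most $3/36=1/12$. Undoing the scaling, we obtain constants $S=s_L$ and $\kappa\in(0,1/2)$ with the following property. Within time $Sr^{-p}$, a fertile germ of radius $r$ produces a conflict and three disjoint germs in its core. These *children* have axis $\ell$ and radius in $[\kappa r,r/2]$.

*Step 2: all generations.* Every germ has property $\mathcal T_0$. A germ has property $\mathcal T_{n+1}$ if it is fertile and at least two of its children have $\mathcal T_n$, each judged in its own local process from its birth. Given the records in a germ at birth, these events depend only on later arrivals in its ball. By the strong Markov property, they are conditionally independent for the three children.

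Let $\varphi_n$ be the supremum of the failure probability of $\mathcal T_n$ over all germs and close lines. Then

$$\varphi_0=0,\qquad\varphi_{n+1}\le\tfrac1{12}+3\varphi_n^2,$$

so $\varphi_n\le1/6$ for all $n$. The events $\mathcal T_n$ decrease. Hence, with probability at least $5/6$, the germ is the root of an infinite binary tree of fertile germs. In this case we call $\ell$ *good*. Applying Lemma 4(a) from the root downwards shows that all germs and conflicts of the tree occur in the true process.

All choices above can be made measurably. By Fubini's theorem, the expected fraction of close lines that are good is at least $5/6$. So, with probability at least $5/6$, the good lines have $(p-1)$-dimensional measure $\mu>0$. We show that $G$ holds almost surely on this event.

*Step 3: conflicts.* Let $r_0$ be the radius of the root, let $0<s<r_0$, and let $\ell$ be good. On each infinite branch of its tree, select the first germ of radius at most $s$. The selected germs are disjoint and have depth at least $\log(r_0/s)/\log(1/\kappa)$. Their number is therefore at least

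$$(r_0/s)^{\eta_0},\qquad\text{where }\eta_0=\frac{\log2}{\log(1/\kappa)}.$$

Their radii exceed $\kappa s$, and radii at least halve along a branch. Summing the waiting times shows that each selected germ has produced its conflict by time $\tau=2S(\kappa s)^{-p}$. This conflict lies within distance $s$ of $\ell$.

The close lines passing within $s$ of a given point have measure at most $(2s)^{p-1}$. Integrating over the good lines, the number of conflicts by time $\tau$ is at least

$$\frac{\mu\,(r_0/s)^{\eta_0}}{(2s)^{p-1}}=c'\,\tau^{(p-1+\eta_0)/p},$$

where $c'>0$ is random but independent of $s$. Almost surely, the $T$-th arrival occurs at time $(1+o(1))T$. This proves the bound on $\mathrm{Exp}_T$ with $\eta=\eta_0/p$.

*Step 4: regret.* On a good line, the root has two tame children. Lemma 4(b) gives three balls of equal radius, centered at three of their poles, on which the decisions are forever $x,y,x$ in this order along the line.

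If all these decisions were optimal, the affine function $f(\cdot,x)-f(\cdot,y)$ would be nonpositive on the outer balls and nonnegative on the middle one. It would then vanish on the middle ball, although it is nonconstant. So there is an open set on which every later decision has regret bounded away from zero. The law of large numbers completes the proof. ∎

**Theorem 10.** *Let $k,p\ge2$. There is $\eta>0$, depending only on $p,k,|\mathcal X|,\rho_\pm$, such that the following holds almost surely for every $\alpha\in(0,1)$, every $\beta\ge0$ and every initial database. We have $\liminf_T\mathrm{Reg}_T/T>0$. Moreover, the process collapses or*

$$\liminf_{T\to\infty}\frac{\mathrm{Exp}_T}{T^{1-1/p+\eta}}>0.$$

*Proof.* Every solution is suboptimal on an open set, so collapse implies linear regret. It remains to show that the process almost surely collapses on the complement of $G$.

Let $\mathcal F_t$ be generated by $z_1,\dots,z_t$. By Lévy's zero–one law, $\mathbb P(G\mid\mathcal F_t)$ converges almost surely to the indicator of $G$. Fix $\theta=1/n$ with $n\ge2$. The records become dense, so the sizes of all $m(\theta)$-windows tend to zero uniformly. For large $t$, Lemmas 8 and 9 therefore give $\mathbb P(G\mid\mathcal F_t)\ge\frac56q_\theta$ whenever some window is $\theta$-mixed.

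Outside $G$, every window thus eventually has a solution with share above $1-\theta$. By (∗), this is the same solution $x(t)$ for all windows in step $t$. By the Besicovitch covering theorem for cubes, countably many of these windows cover $Q$ with overlap at most a constant $C_p$. The decision therefore differs from $x(t)$ on volume at most $C_p\theta$.

A new record changes decisions only within distance $\sup_zs_t(z)$ of itself, and this distance tends to zero. Taking $C_p\theta<1/3$ shows that $x(t)$ is eventually a fixed solution $x$. Letting $\theta\to0$ gives $\mathbb P(x_{t+1}\ne x\mid\mathcal F_t)\to0$. By the strong law for bounded martingale differences, $x$ is used with frequency one. ∎

We say that the process is *dominated* if, for all large $T$, both $\mathrm{Reg}_T$ and $\mathrm{Exp}_T$ are strictly larger than under nominal optimization on the same instances. Define

$$\gamma^*=\min_{x}\ \max_{z\in Q,\ y\ne x}\ \frac{f(z,x)-f(z,y)}{k\,d(x,y)}>0.$$

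**Corollary 11.** *Let $k,p\ge2$.*

*(a) If $\gamma<\gamma^*$, the process is almost surely dominated, for every initial database. If $\gamma>\gamma^*$, this fails for some initial database.*

*(b) Let $\alpha\in(0,1)$ be arbitrary. Suppose that the initial database consists of $N$ independent instances from the same distribution, carrying optimal solutions. Then the probability of domination tends to one as $N\to\infty$.*

*Proof.* By Theorems 2 and 10, domination holds almost surely in the absence of collapse.

(a) If $\gamma<\gamma^*$, each solution is inadmissible on an open subset of $Q$. It is never used there, so collapse has probability zero. If $\gamma>\gamma^*$, some $x$ has $h_{xy}>0$ on $Q$ for all $y\neq x$. By (2), a sufficiently dense initial database carrying only $x$ leads to $x$ forever. Then $\mathrm{Exp}_T=0$.

(b) Choose two calm balls with different unique optima. Optimal solutions are admissible, so they are copied in these balls. For each $\epsilon'>0$, both balls are initially $\epsilon'$-dense with probability tending to one. If both are tame, Lemma 4(b) fixes different decisions on their cores, which excludes collapse. Let $N\to\infty$ and then $\epsilon'\to0$. ∎

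### 5.3 Explanations by a Single Precedent

With one precedent, a rough boundary causes no conflict by itself, since each instance can follow the record it cites. In this case the method does improve on the benchmark.

**Theorem 12.** *Let $k=1$ and $p\ge2$. For all but finitely many $\alpha$, we have $\mathbb E\,\mathrm{Exp}_T=o(T^{1-1/p})$.*

*Proof.* Exclude the finitely many $\alpha$ for which $\mathcal H$ contains a facet of $Q$. Fix an interior point $w$ of $Q$ that is not an initial record. We claim that, almost surely, some neighborhood of $w$ eventually contains no point that would cause a conflict. Constants may now depend on $w$ and on the whole model.

Call $x$ *safe* if $h_{xy}(w)>0$ for all $y\ne x$. By (2), there is a ball $B(w,r_w)\subseteq Q$ with $0<r_w\le r^*$ in which all safe solutions are copied. Fix a unit vector $v$ that is parallel to no hyperplane of $\mathcal H$. Choose $\xi\in(0,1/10]$ such that each linear form $\langle\nabla h_{xy},\cdot\rangle$ has constant nonzero sign on $B(v,\xi)$.

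Consider a time at which the nearest record to $w$ is at distance $R\in(0,r_w)$, and put $n=|\mathcal X|+1$. With probability bounded below, the next $n$ arrivals in $B(w,3R)$ fall successively into the balls

$$B\big(w+(-5)^{-j}Rv,\ \xi5^{-j}R\big),\qquad j=1,\dots,n.$$

Each of them after the first cites its predecessor. By Lemma 3(b), the solution changes at most $|\mathcal X|-1$ times, so two consecutive records carry the same $x$. For each $y\neq x$, the function $h_{xy}$ is nonnegative at both records, and at one of them it is strictly smaller than $h_{xy}(w)$. Thus $x$ is safe, and the remaining records carry $x$ as well.

Let $r=5^{-n}R$. Every point of $B(w,r)$ is closer to the last record than to any older one. With probability bounded below, a bounded number of further arrivals in $B(w,3R)$ all fall into $B(w,r)$ and make it $\epsilon$-dense, for any fixed small $\epsilon$. They carry $x$. By Lemma 4, with probability at least $1/2$, no point of the core of this ball would ever again cause a conflict. These bounds do not depend on the starting time, so Lévy's zero–one law proves the claim.

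Let $\mathcal H'$ consist of $\mathcal H$ and one hyperplane through each initial record, none containing a facet of $Q$. Let $P_t(z)$ be the probability that $z$ would cause a conflict in step $t$, with $P_t=0$ outside $Q$. By Lemma 3(c) and (d), a conflict requires $\operatorname{dist}(z,\mathcal H')\le\Lambda s_t(z)$.

For each hyperplane $H$ of $\mathcal H'$ with unit normal $n_H$, write the points whose nearest hyperplane is $H$ as $z=w+ut^{-1/p}n_H$ with $w\in H$. For these points, (1) gives $P_t(z)\le C\exp(-c|u|^p)$, and $w$ ranges over a bounded set. The claim gives $P_t(z)\to0$ for almost every fixed $(w,u)$. By dominated convergence,

$$\int_QP_t(z)\,dz=o(t^{-1/p}).$$

Summing over $t$ completes the proof. ∎

## 6 Conclusions and Outlook

Each decision of (WS-Exp) is Pareto efficient for the database it faces. Yet with two or more precedents, the sequence of these decisions either collapses or is dominated by nominal optimization. There are two ways to avoid this. Storing nominal optima keeps both criteria small, but explanations then refer to solutions that may never have been implemented. Using a single precedent improves the explainability value, but each decision then rests on only one example.

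The results are asymptotic. The exponent $\eta$ provided by the proof is very small and not explicit, and we make no claim about the horizon at which domination becomes visible in practice. We have also assumed that the features determine the costs, which is what gives nominal optimization its flat boundaries. The true exponent remains open, as do the cases of hidden cost parameters and of a number of precedents that grows with time.
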